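\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[unicode]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\m}{\mathsf m}

\begin{document}
\begin{frontmatter}

\title{Memory-Type Null Controllability for Degenerate Parabolic Equations with Controls that Graze the Boundary: The Sharp Loss of Regularity}
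\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider parabolic equations on $(0,1)$ with Volterra memory and diffusion coefficient $b(t)x^{K_0}(1-x)^{K_1}$, $0\le K_j<2$, in divergence or non-divergence form. The control region moves and is compactly contained in $(0,1)$ at almost every time. For Lipschitz $b>0$, a bounded memory kernel and a continuous terminal kernel with $\widetilde M(T)\neq0$, we show that no such motion gives memory-type null controllability for all initial data. We then determine which data can be controlled. Suppose that the region is open and nonempty, visits every point, and touches the endpoint $j$ at $n_j$ instants of $(0,T)$, each time spending a time of order $d^{\beta_j}$ at distance $d$ from it. For smooth $b$ and smooth kernels satisfying a Chebyshev condition of order $r$, the controllable data form a closed subspace of finite codimension in an explicit weighted space. The critical power of the diffusion operator is
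\[
\max_{j=0,1}\frac{(2\lceil r/n_j\rceil-1)\beta_j}{2(2-K_j)} .
\]
The codimension is zero for analytic non-resonant systems. These include the case of constant $b$ and a nonzero analytic completely monotone kernel equal to the terminal kernel. In that case, with one contact at each endpoint, every non-exponential kernel loses exactly three times as many derivatives as an exponential one. A second contact at each endpoint removes this factor.
\end{abstract}

\begin{keyword}
Degenerate parabolic equation \sep memory-type null controllability \sep moving control \sep loss of regularity \sep weighted spaces
\MSC[2020] 93B05 \sep 35K65 \sep 45K05 \sep 93C20
\end{keyword}
\end{frontmatter}

\section{Introduction}

The null controllability of one-dimensional parabolic equations that degenerate at the boundary is well understood. When the diffusion coefficient vanishes to an order $K<2$, Carleman estimates give controllability from any interior interval in any time. This was proved in \cite{ACF,MV} for the divergence form and in \cite{CFR} for the non-divergence form. We refer to \cite{FM} for a survey and to \cite{AFI} for coefficients with a time-dependent factor.

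\medskip

A memory term changes this picture. A fixed control region is in general insufficient \cite{GI,ZG}, and this has recently been extended to kernels that depend on the space variable \cite{SV}. Following \cite{CRZ}, Chaves-Silva, Zhang and Zuazua \cite{CZZ} used a region that sweeps the closure of the domain. They introduced \emph{memory-type null controllability}, in which a memory integral must vanish together with the final state, and proved it for kernels that are a polynomial times an exponential. The extension to analytic kernels is posed as a problem in \cite{LZZ}.

The relevant geometric quantity is the \emph{dwell time}
\[
\tau(x)=\big|\{t\in(0,T):x\in\omega(t)\}\big|
\]
of the control region $\omega(t)$. For the Laplacian with an analytic convolution kernel, Wang, Zhang and Zuazua \cite{WZZ2} showed that $\operatorname{ess\,inf}\tau>0$ is necessary and sufficient for two-sided observability inequalities associated with the control of the state alone.

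\medskip

Jha and George \cite{JG} combine boundary degeneracy, time-dependent diffusion, memory and moving controls. They announce memory-type null controllability for $K<2$ with regions $\omega(t)\subset\subset(0,1)$. The version of \cite{JG} available to us contains only the introduction, so we refer to the result as announced there.

Interior regions are natural for degenerate equations, but they force $\tau(x)\to0$ at the endpoints. To see why this matters, consider
\[
u_t-u_{xx}+\int_0^tu(s)\,ds=f\chi_{\omega(t)},\qquad u(T)=\int_0^Tu(s)\,ds=0 .
\]
Integration in time gives
\[
u(0,x)=\int_0^T(T-s)u(s,x)\,ds-\int_0^Tf(t,x)\chi_{\omega(t)}(x)\,dt .
\]
The first term on the right is regular, and the second is at most $\sqrt{\tau(x)}\,\|f(\cdot,x)\|_{L^2}$. One therefore expects the rough part of a controllable datum to decay at the boundary.

The aim of this paper is to prove this obstruction and to find the best statement that survives it. The weight $\sqrt\tau$ is not always the correct one. The answer depends on
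\begin{itemize}
\item the order of contact of the region with the boundary,
\item the number of contacts,
\item and the dimension of a space of functions determined by the kernels.
\end{itemize}

\subsection{Degeneracy and Grazing Control Regions}

Let $a(x)=x^{K_0}(1-x)^{K_1}$ with $K_0,K_1\in[0,2)$, and put $d_j(x)=|x-j|$ for $j=0,1$. We treat both forms of the operator at once by writing
\[
Au=-\rho^{-1}(pu_x)_x,\qquad
(p,\rho)=\begin{cases}(1,1/a)&\text{(non-divergence form)},\\ (a,1)&\text{(divergence form)}.\end{cases}
\]
The state space is $H=L^2((0,1);\rho\,dx)$, with norm $\|\cdot\|$. The boundary condition at $j$ is $au_x=0$ for the divergence form with $K_j\ge1$, and $u=0$ otherwise. Then $A$ is nonnegative and self-adjoint, with compact resolvent. For $\alpha\in\R$, let $D^\alpha$ be the space with norm $\|u\|_\alpha=\|(1+A)^\alpha u\|$, and let $D^\infty=\bigcap_\alpha D^\alpha$.

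We study the problem
\begin{equation}\label{eq:P}
\begin{cases}
u_t+b(t)Au+\displaystyle\int_0^tM(t,s)u(s)\,ds=f\chi_{\omega(t)},& t\in(0,T),\\
u(0)=u_0\in H.
\end{cases}
\end{equation}
Here $b\in W^{1,\infty}(0,T)$, $\min b>0$, $M\in L^\infty((0,T)^2)$, and $\cO=\{(t,x):x\in\omega(t)\}$ is a Borel subset of $(0,T)\times(0,1)$. We write $\cO_x=\{t:(t,x)\in\cO\}$, so that $\tau(x)=|\cO_x|$.

Fix a finite-dimensional space $V\subset C[0,T]$. Let $\cN$ be the space of those $u_0\in H$ for which some $f\in L^2(0,T;H)$ gives
\begin{equation}\label{eq:target}
u(T)=0\quad\text{and}\quad\int_0^Tq(s)u(s)\,ds=0\quad\text{for all }q\in V.
\end{equation}
Memory-type null controllability with terminal kernel $\widetilde M$ means $\cN=H$ for $V=\R\widetilde M(T-\cdot)$. The choice $V=\{0\}$ gives classical null controllability.

\begin{definition}\label{def:graze}
The region is \emph{grazing}, with $n_j\ge1$ contacts of exponent $\beta_j>0$ at the endpoint $j$, if the following hold.
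\begin{enumerate}
\item[(i)] $\cO$ is open, $\cO_x\ne\emptyset$ for every $x\in(0,1)$, and $\omega(t)\neq\emptyset$ for almost every $t$.
\item[(ii)] For $j=0,1$ there are distinct instants $t_{j1},\dots,t_{jn_j}\in(0,T)$ and constants $c,C>0$ such that, for $x$ near $j$,
\[
\cO_x\subset\bigcup_{\nu=1}^{n_j}J_{j\nu}(x)
\qquad\text{and}\qquad
|\cO_x\cap J_{j\nu}(x)|\ge c\,d_j(x)^{\beta_j}\ \text{ for all }\nu,
\]
where $J_{j\nu}(x)=\{t:|t-t_{j\nu}|\le Cd_j(x)^{\beta_j}\}$.
\end{enumerate}
\end{definition}

An example is an interval of fixed length that moves continuously in $[0,1]$ and touches $j$ only at the instants $t_{j\nu}$, near which its distance to $j$ is comparable to $|t-t_{j\nu}|^{1/\beta_j}$. A bounce at nonzero speed has $\beta_j=1$. A smooth tangency of order $2k$ has $\beta_j=1/(2k)$. Every grazing region satisfies $\omega(t)\subset\subset(0,1)$ outside the finitely many contact instants.

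For $\gamma=(\gamma_0,\gamma_1)\in[0,\infty)^2$ we define
\[
H_\gamma=x^{\gamma_0}(1-x)^{\gamma_1}H,\qquad X_\gamma=H_\gamma+D^\infty .
\]
The space $H_\gamma$ carries its natural weighted norm. It has finite codimension in $X_\gamma$ (Proposition~\ref{prop:X}), so $X_\gamma$ is a Hilbert space, namely the direct sum of $H_\gamma$ and a finite-dimensional subspace of $D^\infty$.

\subsection{Main Results}

The first result is a lower bound that holds for every motion.

\begin{theorem}\label{thm:lower}
Assume that some $q\in V$ has $q(0)\ne0$. Let $\alpha\ge0$, and suppose that at one endpoint $j$
\[
\tau(x)=o\big(d_j(x)^{2\alpha(2-K_j)}\big)\qquad\text{as }x\to j .
\]
Then $D^\alpha\not\subset\cN$. In particular, if $\omega(t)\subset\subset(0,1)$ for almost every $t$, then $\cN\ne H$.
\end{theorem}

For the coefficients $a$ considered here, the conclusion announced in \cite{JG} therefore fails for every interior motion whenever $\widetilde M$ is continuous and $\widetilde M(T)\neq0$. To describe $\cN$ we need more structure.

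\begin{assumption}\label{ass:K}
The functions $b$ and $q\in V$ are smooth on $[0,T]$, the kernel $M$ is smooth on $[0,T]^2$, and one of the following holds.
\begin{enumerate}
\item[(K1)] $M(t,\cdot)\in V$ for all $t$. In this case put $W=V$.
\item[(K2)] $\partial_t^\kappa M(T,\cdot)\notin V$ for some $\kappa\ge0$. In this case take the least such $\kappa$ and put $W=V+\R\,\partial_t^\kappa M(T,\cdot)$.
\end{enumerate}
Moreover, $r=\dim W\ge1$, and $W$ satisfies the \emph{Chebyshev condition}: each nonzero element has at most $r-1$ zeros in $[0,T]$, counted with multiplicity.
\end{assumption}

For $\lambda\in\R$, let $\cE(\lambda)$ be the space of scalar functions $\varphi$ such that
\begin{equation}\label{eq:adj}
-\varphi'(t)+\lambda b(t)\varphi(t)+\int_t^TM(s,t)\varphi(s)\,ds=q(t)\quad\text{for some }q\in V.
\end{equation}
We call the system \emph{resonant} if some nonzero $\Phi(t,\lambda)=\sum_{k=0}^dc_k(t)\lambda^k$ satisfies $\Phi(\cdot,\lambda)\in\cE(\lambda)$ for all $\lambda$. We call it \emph{analytic} if $b$ and all $q\in V$ are real analytic on $[0,T]$ and $M$ is real analytic on the closed triangle $0\le s\le t\le T$.

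\begin{theorem}\label{thm:main}
Let the region be grazing and let Assumption~\ref{ass:K} hold. Put
\begin{equation}\label{eq:gamma}
\gamma_j=\Big(\Big\lceil\frac r{n_j}\Big\rceil-\frac12\Big)\beta_j,
\qquad
\alpha_*=\max_{j=0,1}\frac{\gamma_j}{2-K_j}.
\end{equation}
\begin{enumerate}
\item[(i)] $\cN$ is a closed subspace of finite codimension in $X_\gamma$. On $\cN$, the norm of $X_\gamma$ is equivalent to $\|u_0\|+\min\|f\|_{L^2(0,T;H)}$, where the minimum is over the controls that give \eqref{eq:target}.
\item[(ii)] If the system is analytic and not resonant, then $\cN=X_\gamma$.
\item[(iii)] If $0\le\alpha<\alpha_*$, then $D^\alpha\not\subset\cN$. If $\alpha>\alpha_*$, then $\cN\cap D^\alpha$ has finite codimension in $D^\alpha$, and it equals $D^\alpha$ in case {\rm(ii)}.
\end{enumerate}
\end{theorem}

Non-resonance cannot be dropped from (ii); see Remark~\ref{rem:res}. It holds in the following standard situations.

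\begin{corollary}\label{cor:examples}
Let the region be grazing. Then $\cN=X_\gamma$, with $\gamma$ as in \eqref{eq:gamma}, in each of the following cases.
\begin{enumerate}
\item[(a)] \emph{Classical null controllability.} $V=\{0\}$, the system is analytic, and $M(T,\cdot)$ has no zero in $[0,T]$. Here $r=1$.
\item[(b)] \emph{Memory-type null controllability.} $b$ is constant, $M(t,s)=\m(t-s)$ and $\widetilde M=\m$, where $\m\not\equiv0$ is completely monotone and analytic on $[0,\infty)$. Here $r=1$ if $\m(t)=Ce^{-ct}$ with $c\ge0$, and $r=2$ otherwise.
\item[(c)] \emph{Control to rest.} $b$ is constant, $M(t,s)=\m(t-s)$, where $\m\not\equiv0$ is an exponential polynomial with real exponents, and $V=\operatorname{span}\{\m(t-\cdot):t\in\R\}$. Here $r=\dim V$.
\end{enumerate}
\end{corollary}

For instance, take the heat equation ($K_0=K_1=0$, $b=1$) with $\widetilde M=\m$, and a control interval that bounces once off each endpoint. For $\m(t)=e^{-t}$, a datum $u_0\in L^2(0,1)$ is memory-type null controllable if and only if
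\begin{equation}\label{eq:ex1}
\int_0^1\frac{|u_0(x)|^2}{x(1-x)}\,dx<\infty .
\end{equation}
For $\m(t)=e^{-t}+e^{-2t}$ or $\m(t)=1/(1+t)$, it is controllable if and only if there are constants $c_0,c_1$ with
\[
\int_0^{1/2}\frac{|u_0(x)-c_0x|^2}{x^3}\,dx+\int_{1/2}^1\frac{|u_0(x)-c_1(1-x)|^2}{(1-x)^3}\,dx<\infty .
\]
If the interval bounces twice off each endpoint, the condition is \eqref{eq:ex1} for all three kernels.

\medskip

These results have three consequences for interior motions.

First, in case (b) the attainable regularity is completely determined. No interior motion controls all of $H$, while for every $\alpha>0$ a smooth motion with sufficiently flat contacts controls all of $D^\alpha$.

Second, the exponent in Theorem~\ref{thm:lower} is optimal, because it matches $\alpha_*$ for exponential kernels. For a fixed grazing motion, the loss tends to infinity as $K_j\to2$.

Third, the dwell time alone does not determine the controllable data. Two regions with comparable dwell times can give different spaces $\cN$.

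The closest earlier results are those of \cite{CZZ,WZZ2,SV}. They concern the controllability of all data, and the positive ones require a dwell time that is bounded below. We know of no earlier description of the controllable data when the dwell time tends to zero, even for the heat equation with a constant kernel. A question of the same type is studied in \cite{LPT} for cascade systems without memory. Theorem~\ref{thm:main} does not cover contacts at $t=0$ or $t=T$, nor coefficients $b$ that are only Lipschitz. For these we prove only Theorem~\ref{thm:lower}.

Several of our tools come from earlier work. The expansion of the adjoint flow in negative powers of $A$ is the flow decomposition of \cite{WZZ1}; see also \cite{SV}. We derive it from a transformation operator of the kind used for Volterra operators in \cite{Ka}. We also use the exponential weight method of Davies \cite{Da} and a compactness--uniqueness argument; see \cite{WZZ2,Ol} for the latter in related problems. The main new step is a Hermite interpolation at the contact instants, performed at each frequency. It identifies a weighted space in which the lower-order terms are compact.

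\medskip

Section~\ref{sec:prelim} collects the properties of the spaces $X_\gamma$. Section~\ref{sec:adjoint} treats well-posedness and the adjoint problem. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}, and Theorem~\ref{thm:main} and its corollary in Section~\ref{sec:main}. Three technical proofs are postponed to Section~\ref{sec:appendix}.

\section{Preliminaries}\label{sec:prelim}

Put $R=(1+A)^{-1}$, $\Lambda=1+\lambda$, $I_0=(0,\frac12)$ and $I_1=(\frac12,1)$. By the closed graph theorem, any inclusion between Banach spaces that are continuously embedded in $H$ is continuous. We use this without further comment.

A \emph{cutoff} is a smooth function on $[0,1]$ that is constant near each endpoint. We have $C_c^\infty(0,1)\subset D^\infty$. If $\chi$ is a cutoff, then $[A,\chi]$ is a first-order operator with coefficients in $C_c^\infty(0,1)$. By interior elliptic regularity, for every integer $k\ge0$ it maps $D^{(k+1)/2}$ to $D^{k/2}$, and multiplication by $\chi$ preserves $D^{k/2}$.

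The following result on the equation without memory is the only controllability theorem that we use.

\begin{theorem}[\cite{ACF,MV,CFR}; see also \cite{FM}]\label{thm:known}
Let $\omega_0\subset\subset(0,1)$ be a nonempty open interval and let $\delta>0$. For every $w\in H$ there is $v\in L^2((0,\delta)\times\omega_0)$, depending linearly and continuously on $w$, such that $\int_0^\delta e^{-\sigma A}v(\sigma)\,d\sigma=e^{-\delta A}w$.
\end{theorem}

The next lemma is proved in Section~\ref{sec:appendix}.

\begin{lemma}\label{lem:R}
Let $\gamma_j\ge0$ and $0<\eta_j<2-K_j$. There is a bounded operator $Q_\gamma$ from $H_\gamma$ into a fixed two-dimensional space $\mathcal F\subset D^\infty$ such that $R-Q_\gamma:H_\gamma\to H_{\gamma+\eta}$ is bounded.
\end{lemma}

A \emph{symbol} is a scalar or matrix function $F$ on the spectrum of $A$ with an asymptotic expansion $F(\lambda)\sim\sum_{k\ge0}F_k\Lambda^{-k}$ as $\lambda\to\infty$. Products of symbols are symbols. If $F_0$ is invertible, then $F^{-1}$ is a symbol once $F$ has been changed at finitely many eigenvalues.

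\begin{proposition}\label{prop:X}
Let $\gamma\in[0,\infty)^2$.
\begin{enumerate}
\item[(a)] $H_\gamma$ has finite codimension in $X_\gamma$, the space $D^\infty$ is dense in $X_\gamma$, and $D^L\subset X_\gamma$ compactly for large $L$.
\item[(b)] For every symbol $F$, the operator $F(A)-F_0$ is compact on $X_\gamma$ (on $X_\gamma^r$ for $r\times r$ matrices).
\item[(c)] $D^\alpha\subset X_\gamma$ if $\alpha>\max_j\gamma_j/(2-K_j)$, and $D^\alpha\not\subset X_\gamma$ if $0\le\alpha<\max_j\gamma_j/(2-K_j)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Iterating Lemma~\ref{lem:R} gives
\[
D^L=R^LH\subset H_{L\eta}+\mathcal F+R\mathcal F+\dots+R^{L-1}\mathcal F .
\]
For large $L$ we have $H_{L\eta}\subset H_\gamma$. This gives the finite codimension and $D^L\subset X_\gamma$, and so the inclusion of $D^{L+1}$ is compact. Density holds because $C_c^\infty(0,1)$ is dense in $H_\gamma$.

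(b) The operator $R-Q_\gamma$ maps the unit ball of $H_\gamma$ to a bounded subset of $H_{\gamma+\eta}\cap D^1$. Such a set is relatively compact in $H_\gamma$. Hence $R$ is compact on $X_\gamma$. Since $F(A)-\sum_{k<L}F_kR^k$ is bounded from $H$ to $D^L$, the claim follows from (a).

Part (c) is proved in Section~\ref{sec:appendix}.
\end{proof}

\begin{lemma}\label{lem:local}
Let $v_0,\dots,v_L\in L^2(0,\delta;H)$ vanish for $x$ outside a compact set $J\subset(0,1)$. If
\[
w=\sum_{k=0}^LA^k\int_0^\delta e^{-\sigma A}v_k(\sigma)\,d\sigma
\]
belongs to $H$, then $w\in X_\gamma$ for every $\gamma$.
\end{lemma}

\begin{proof}
The $k$-th integral is $y(\delta)$, where $y'+Ay=v_k(\delta-\cdot)$ and $y(0)=0$. Let $\chi,\tilde\chi$ be cutoffs that vanish near $J$, with $\tilde\chi=1$ near $\operatorname{supp}\chi$. Then
\[
(\chi y)'+A(\chi y)=[A,\chi](\tilde\chi y).
\]
By maximal regularity and induction on $l\ge2$, we get $\chi y\in L^2(0,\delta;D^{l/2})\cap C([0,\delta];D^{(l-1)/2})$ for all such $\chi$. Thus $\chi A^ky(\delta)=\chi A^k(\tilde\chi y(\delta))\in D^\infty$, and so $\chi w\in D^\infty$. Choose $\chi=1$ near both endpoints. Then $(1-\chi)w\in H_\gamma$.
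\end{proof}

We shall also use functions concentrated near $0$. Fix $0\neq w\in C_c^\infty(1,2)$. For small $h$, let $w_h$ be $w(\cdot/h)$ normalized in $H$, and put $\varepsilon=h^{2-K_0}$. Scaling gives $\|A^kw_h\|\le C_k\varepsilon^{-k}$ for integers $k\ge0$, and $\langle Aw_h,w_h\rangle\ge c/\varepsilon$. By interpolation and Jensen's inequality,
\begin{equation}\label{eq:bump}
\|w_h\|_\alpha\le C_\alpha\varepsilon^{-\alpha}\quad(\alpha\ge0),\qquad
\|A^\alpha w_h\|\ge c_\alpha\varepsilon^{-\alpha}\quad(\alpha\ge\tfrac12).
\end{equation}

\section{Well-Posedness and the Adjoint Problem}\label{sec:adjoint}

The operators $\exp(-A\int_s^tb)$, $s\le t$, are contractions. Duhamel's formula therefore turns \eqref{eq:P} into a Volterra equation with a bounded kernel. It has a unique solution $u\in C([0,T];H)$, which depends continuously on $(u_0,f)$. The pairs $(u_0,f)$ that give \eqref{eq:target} form a closed subspace. Hence $\cN$ is complete for the norm
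\[
\|u_0\|_{\cN}=\|u_0\|+\min\|f\|_{L^2(0,T;H)} .
\]
From now on, controls are taken to vanish outside $\cO$.

Let $\lambda_n$ be the eigenvalues of $A$, and let the index $n$ denote coefficients in an orthonormal eigenbasis. If $\varphi$ solves \eqref{eq:adj} with $\lambda=\lambda_n$, integration by parts gives
\begin{equation}\label{eq:dual}
\varphi(T)u_n(T)+\int_0^Tqu_n\,dt=\varphi(0)u_{0,n}+\int_0^T\varphi f_n\,dt .
\end{equation}
Here $\varphi(T)\in\R$ and $q\in V$ can be prescribed freely.

We pass to the variable $\theta(t)=\int_t^Tb\in[0,\Theta]$, where $\Theta=\theta(0)$. Equation \eqref{eq:adj} becomes
\begin{equation}\label{eq:scalar}
\varphi'(\theta)+\lambda\varphi(\theta)+\int_0^\theta N(\theta,\sigma)\varphi(\sigma)\,d\sigma=g(\theta),\qquad g\in\cV,
\end{equation}
where $N(\theta(t),\theta(s))=M(s,t)/(b(t)b(s))$. The spaces $\cV$ and $\cW$ are $V/b$ and $W/b$ written in the new variable. We keep the names $\cO$ and $\cE(\lambda)$, and write $f$ for $f/b$.

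This change alters $\tau$ by a factor bounded above and below, and it preserves Definition~\ref{def:graze} and the Chebyshev condition. Case (K1) becomes $N(\cdot,\sigma)\in\cV$ for all $\sigma$. In case (K2), the functions $N_k=\partial_\sigma^kN(\cdot,0)$ lie in $\cV$ for $k<\kappa$, and $\cW=\cV\oplus\R N_\kappa$. By \eqref{eq:dual}, the target \eqref{eq:target} is reached if and only if
\begin{equation}\label{eq:moment}
\varphi(\Theta)u_{0,n}+\int_0^\Theta\varphi f_n\,d\theta=0\qquad\text{for all $n$ and all }\varphi\in\cE(\lambda_n).
\end{equation}

\begin{lemma}\label{lem:rep}
Let $c\in\R$ and $g\in C[0,\Theta]$. There is a bounded function $\mathsf k$, independent of $\lambda\in\R$, such that the solution of \eqref{eq:scalar} with source $g$ and $\varphi(0)=c$ is
\begin{equation}\label{eq:rep}
\varphi(\theta)=ce^{-\lambda\theta}+\int_0^\theta \mathsf k(\theta,\sigma)e^{-\lambda\sigma}\,d\sigma\qquad\text{for a.e. }\theta .
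\end{equation}
If $N$ and $g$ are smooth, then $\mathsf k$ is smooth and $\mathsf k(\theta,0)=g(\theta)$.
\end{lemma}

\begin{proof}
Suppose first that $N$ and $g$ are smooth. Substituting \eqref{eq:rep} in \eqref{eq:scalar} and integrating by parts, we see that it suffices to solve
\[
(\partial_\theta+\partial_\sigma)\mathsf k(\theta,\sigma)=-cN(\theta,\sigma)-\int_\sigma^\theta N(\theta,\zeta)\mathsf k(\zeta,\sigma)\,d\zeta,\qquad \mathsf k(\theta,0)=g(\theta).
\]
Extend $N$ smoothly and put $\mathsf h(\sigma,\xi)=\mathsf k(\sigma+\xi,\sigma)$. The problem becomes
\[
\partial_\sigma \mathsf h(\sigma,\xi)=-cN(\sigma+\xi,\sigma)-\int_0^\xi N(\sigma+\xi,\sigma+\zeta)\mathsf h(\sigma,\zeta)\,d\zeta,\qquad \mathsf h(0,\cdot)=g .
\]
This is a linear ordinary differential equation in each space $C^l[0,\Theta]$. Its solution is smooth, and $\sup|\mathsf h|$ is bounded in terms of $\Theta$, $|c|$, $\sup|g|$ and $\sup|N|$.

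In general, approximate $g$ uniformly and $N$ boundedly almost everywhere by smooth functions. The solutions of \eqref{eq:scalar} converge for each $\lambda$, and we take a weak-$*$ limit of the kernels.
\end{proof}

In the smooth case, repeated integration by parts gives, as $\lambda\to\infty$,
\begin{equation}\label{eq:watson}
\int_0^\theta \mathsf k(\theta,\sigma)e^{-\lambda\sigma}d\sigma
=\sum_{l<L}\frac{\partial_\sigma^l\mathsf k(\theta,0)-e^{-\lambda\theta}\partial_\sigma^l\mathsf k(\theta,\theta)}{\lambda^{l+1}}+O(\lambda^{-L-1}).
\end{equation}
This holds uniformly on $[0,\Theta]$, and with all $\theta$-derivatives on $[\delta,\Theta]$ for each $\delta>0$.

\begin{lemma}\label{lem:basis}
Under Assumption~\ref{ass:K}, there is a column vector $E(\theta,\lambda)\in\R^r$, with components in $\cE(\lambda)$, that has the following properties.
\begin{enumerate}
\item[(E1)] $E\sim\sum_{k\ge0}e_k(\theta)\Lambda^{-k}$ in $C^\infty[\delta,\Theta]$ for each $\delta>0$, and the components of $e_0$ form a basis of $\cW$.
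\item[(E2)] Each component of $E$ is a finite sum of expressions \eqref{eq:rep}, multiplied by polynomials in $\lambda$.
\item[(E3)] In case {\rm(K2)}, the components of $E(\cdot,\lambda_n)$ form a basis of $\cE(\lambda_n)$. In case {\rm(K1)}, they form a basis together with one more function $P(\cdot,\lambda_n)$. For all but finitely many eigenvalues,
\begin{equation}\label{eq:fast}
P(\theta,\lambda)=e^{-\lambda\theta}+\int_\theta^\Theta \mathsf k_P(\theta,\sigma)e^{-\lambda\sigma}\,d\sigma ,
\end{equation}
with $\mathsf k_P$ bounded and independent of $\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $\varphi\mapsto(\varphi(0),g)$ is an isomorphism from $\cE(\lambda)$ onto $\R\times\cV$. For $g\in\cV$, let $S_g$ be the solution with data $(0,\Lambda g)$. By \eqref{eq:watson}, it has an expansion as in (E1) with leading term $g$. Let the first $\dim V$ components of $E$ be the functions $S_g$, for $g$ in a basis of $\cV$. Any solution with $\varphi(0)\ne0$ completes them to a basis of $\cE(\lambda)$, $\lambda\ge0$.

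\emph{Case (K1).} Since $\int_0^\Theta N(\cdot,\sigma)\varphi(\sigma)\,d\sigma\in\cV$, membership in $\cE(\lambda)$ is equivalent to
\begin{equation}\label{eq:back}
\varphi'+\lambda\varphi-\int_\theta^\Theta N(\theta,\sigma)\varphi(\sigma)\,d\sigma=\tilde g\quad\text{for some }\tilde g\in\cV .
\end{equation}
Let $P$ solve \eqref{eq:back} with $\tilde g=0$ and $P(\Theta)=e^{-\lambda\Theta}$. Lemma~\ref{lem:rep}, in the variable $\Theta-\theta$ and with $-\lambda$ in place of $\lambda$, gives \eqref{eq:fast}. In particular $P(0,\lambda)\to1$ as $\lambda\to\infty$. At the finitely many eigenvalues where $P(0,\lambda)=0$, we replace $P$ by the solution of \eqref{eq:scalar} with data $(1,0)$.

\emph{Case (K2).} Let $\varphi^1$ be the solution with data $(1,0)$. For $1\le k\le\kappa+2$ we construct $\varphi^k=\varphi^1-\sum_{1\le l<k}\Lambda^{-l}S_{v_l}$, with $v_l\in\cV$ for $l<k$, such that uniformly on $[0,\Theta]$
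\begin{equation}\label{eq:ind}
\varphi^k(\theta)=e^{-\lambda\theta}\big(1+O(\Lambda^{-1})\big)+\Lambda^{-k}v_k(\theta)+O(\Lambda^{-k-1})
\end{equation}
for some smooth $v_k$. For $k=1$ this follows from \eqref{eq:watson}.

Assume \eqref{eq:ind}, and consider \eqref{eq:scalar} on $[\delta,\Theta]$. There $(\varphi^k)'=O(\Lambda^{-k})$ by \eqref{eq:watson}. In the memory integral, the first term of \eqref{eq:ind} may be integrated over $(0,\Theta)$ with an exponentially small error. Since
\[
N(\theta,\sigma)=\sum_{l\le\kappa}N_l(\theta)\frac{\sigma^l}{l!}+O(\sigma^{\kappa+1}),
\]
this term contributes an element of $\cV$ plus $\Lambda^{-\kappa-1}N_\kappa+O(\Lambda^{-\kappa-2})$. The other terms contribute $O(\Lambda^{-k})$. Therefore
\[
\Lambda^{1-k}v_k+\Lambda^{-\kappa-1}N_\kappa+O(\Lambda^{-k})\in\cV\quad\text{on }[\delta,\Theta].
\]
Multiply by $\Lambda^{k-1}$ and let $\lambda\to\infty$. Since $\delta$ is arbitrary and restriction to $[\delta,\Theta]$ is injective on $\cV$, we get $v_k\in\cV$ if $k<\kappa+2$. Then $\varphi^{k+1}$ satisfies \eqref{eq:ind}, by \eqref{eq:watson}. For $k=\kappa+2$ we get $v_k+N_\kappa\in\cV$. We take $\Lambda^{\kappa+2}\varphi^{\kappa+2}$ as the last component of $E$.
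\end{proof}

\begin{lemma}\label{lem:analytic}
If the system is analytic, every $\varphi\in\cE(\lambda)$ extends holomorphically to a fixed complex neighbourhood of $(0,\Theta]$. There $|\varphi|\le C(|\varphi(0)|+\|g\|_\infty)$, uniformly for $\lambda\ge0$. The same holds if the initial time $0$ in \eqref{eq:scalar} is replaced by any $\theta_*\in(0,\Theta)$.
\end{lemma}

\begin{proof}
For fixed $\theta$, the function $y(\xi)=\varphi(\theta\xi)$, $0\le\xi\le1$, solves
\[
y'+\lambda\theta y+\theta^2\int_0^\xi N(\theta\xi,\theta\zeta)y(\zeta)\,d\zeta=\theta g(\theta\xi),\qquad y(0)=\varphi(0).
\]
This equation depends holomorphically on $\theta$ in a complex neighbourhood of $[0,\Theta]$, and hence so does $y(1)$. If $\operatorname{Re}\theta>0$ and $\lambda\ge0$, Duhamel's formula and Gronwall's lemma give the bound. Translation gives the last assertion.
\end{proof}

\section{A Lower Bound for Arbitrary Motions}\label{sec:lower}

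\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By symmetry we take $j=0$. Suppose that $D^\alpha\subset\cN$. Then each $u_0\in D^\alpha$ has a control of norm at most $C\|u_0\|_\alpha$.

Let $\varphi(\theta,\lambda)$ solve \eqref{eq:scalar} with $\varphi(0)=0$ and $g=q/b$. By Lemma~\ref{lem:rep}, $\varphi=O(1/\lambda)$. Duhamel's formula then gives
\begin{equation}\label{eq:limit}
\lambda\varphi(\Theta,\lambda)\to g(\Theta)=q(0)/b(0)\ne0\qquad(\lambda\to\infty).
\end{equation}
By \eqref{eq:moment}, $\varphi(\Theta,A)u_0=-\int_0^\Theta\varphi(\theta,A)f\,d\theta$. We pair this with $z\in H$ and take the supremum over the unit ball of $D^\alpha$. Lemma~\ref{lem:rep} gives $|\varphi(\theta,A)z|\le C\int_0^\Theta|e^{-\sigma A}z|\,d\sigma$ almost everywhere, so Minkowski's inequality yields
\begin{equation}\label{eq:obs}
\|\varphi(\Theta,A)z\|_{-\alpha}\le C\int_0^\Theta\big\|\sqrt\tau\,e^{-\sigma A}z\big\|\,d\sigma .
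\end{equation}
Fix an integer $L>2\alpha+4$ and take $z=(\varepsilon A)^Lw_h$. By \eqref{eq:limit} and \eqref{eq:bump}, for small $h$,
\begin{equation}\label{eq:left}
\|\varphi(\Theta,A)z\|_{-\alpha}\ge c\varepsilon^L\|A^{L-1-\alpha}w_h\|-C\varepsilon^L\ge c'\varepsilon^{1+\alpha}.
\end{equation}

To bound the right side of \eqref{eq:obs}, put $\varrho(x)=\int_0^xa^{-1/2}$. This function is comparable to $x^{(2-K_0)/2}$ on $(0,1)$, and $p(\varrho')^2=\rho$. For $v(\sigma)=e^{-\sigma A}z$ and a constant $\xi>0$,
\[
\frac{d}{d\sigma}\|e^{\xi\varrho}v\|^2=-2\int_0^1pv_x\,(e^{2\xi\varrho}v)_x\,dx\le2\xi^2\|e^{\xi\varrho}v\|^2 .
\]
Hence $\|e^{\xi\varrho}v(\sigma)\|\le e^{\xi^2\sigma}\|e^{\xi\varrho}z\|$. We have $\|z\|\le C$, and $\varrho\le C\sqrt\varepsilon$ on the support of $z$. Choosing $\xi=(\sigma+\varepsilon)^{-1/2}$, we obtain for $0\le\zeta\le\alpha+1$
\[
\|\varrho^{4\zeta}v(\sigma)\|\le C(\sigma+\varepsilon)^{2\zeta}.
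\]
The spectral theorem also gives $\|v(\sigma)\|\le C(\varepsilon/(\sigma+\varepsilon))^L$. Since $\|\varrho^{2\zeta}v\|^2\le\|v\|\,\|\varrho^{4\zeta}v\|$ and $L/2>\zeta+1$,
\begin{equation}\label{eq:right}
\int_0^\Theta\|\varrho^{2\zeta}v(\sigma)\|\,d\sigma\le C\varepsilon^{L/2}\int_0^\infty(\sigma+\varepsilon)^{\zeta-L/2}\,d\sigma\le C\varepsilon^{1+\zeta}.
\end{equation}

By hypothesis, for each $\delta>0$ there is $C_\delta$ with $\sqrt\tau\le\delta\varrho^{2\alpha}+C_\delta\varrho^{2\alpha+2}$. Combining \eqref{eq:obs}, \eqref{eq:left} and \eqref{eq:right}, we get $c'\le C\delta+CC_\delta\varepsilon$. Letting first $h$ and then $\delta$ tend to zero gives a contradiction.

Finally, if $\omega(t)\subset\subset(0,1)$ for almost every $t$, then $\tau(x)\to0$ as $x\to0$ by dominated convergence. This is the hypothesis for $\alpha=0$.
\end{proof}

\section{Controllable Data for Grazing Regions}\label{sec:main}

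In this section the hypotheses of Theorem~\ref{thm:main} hold and $\gamma$ is given by \eqref{eq:gamma}. Let $\vartheta_{j\nu}\in(0,\Theta)$ be the contact instants in the variable $\theta$.

Choose $0<\theta_3<\frac12\min\vartheta_{j\nu}$ so small that $\cO'=\cO\cap\{\theta>\theta_3\}$ still has $\cO'_x\neq\emptyset$ for every $x$. This is possible because $\cO'_x=\cO_x$ near the endpoints, while the remaining points $x$ form a compact set and $\cO$ is open. The set $\cO\setminus\cO'$ lies in $(0,\theta_3]\times J$ for some compact $J\subset(0,1)$. Since $\omega(t)\ne\emptyset$ for almost every $t$, after decreasing $\theta_3$ we may also fix $0<\theta_1<\theta_2<\theta_3$ and an open interval $\omega_0\subset\subset(0,1)$ with
\[
(\theta_1,\theta_3)\times\omega_0\subset\cO .
\]
Let $\cU$ be the space of controls that vanish outside $\cO'$. Let $\cU_j$ consist of those that also vanish for $x\notin I_j$. For any control $f$, put
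\[
\cT f=\int_0^\Theta E(\theta,A)f(\theta)\,d\theta,\qquad \cT_Pf=\int_0^\Theta P(\theta,A)f(\theta)\,d\theta .
\]
By (E3), condition \eqref{eq:moment} reads
\begin{equation}\label{eq:system}
\cT f=-E(\Theta,A)u_0\qquad\text{and, in case (K1) only,}\qquad\cT_Pf=-P(\Theta,A)u_0 .
\end{equation}

\subsection{Interpolation at the Contact Instants}

Let $m_j=\lceil r/n_j\rceil$. Choose multiplicities $m_{j\nu}\in\{m_j-1,m_j\}$ with $\sum_\nu m_{j\nu}=r$. At least one of them equals $m_j$. The set $\mathcal I_j=\{(\nu,l):0\le l<m_{j\nu}\}$ has $r$ elements. Let $\Pi_j(\lambda)$ be the $r\times r$ matrix with columns
\[
\partial_\theta^lE(\vartheta_{j\nu},\lambda),\qquad(\nu,l)\in\mathcal I_j .
\]
By (E1) it is a symbol. Its leading term is invertible, since a nonzero element of $\cW$ cannot have $r$ zeros. At the finitely many eigenvalues where $\Pi_j$ is singular, we replace it by the identity. Write
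\[
E^j=\Pi_j^{-1}E\sim\sum_{k\ge0}e_k^j(\theta)\Lambda^{-k},
\]
and index the components of these vectors by $\mathcal I_j$. For large $\lambda$, the vector $\partial_\theta^{l'}E^j(\vartheta_{j\nu'},\lambda)$ is the coordinate vector of index $(\nu',l')$. Therefore
\begin{equation}\label{eq:hermite}
\partial_\theta^{l'}e^j_{k,\nu l}(\vartheta_{j\nu'})=\delta_{k0}\,\delta_{\nu\nu'}\,\delta_{ll'}\qquad\text{for }(\nu,l),(\nu',l')\in\mathcal I_j .
\end{equation}

Let $\gamma^{j,l}$ be the pair obtained from $\gamma$ by replacing $\gamma_j$ with $(l+\frac12)\beta_j$. Thus $\gamma^{j,l}\le\gamma$ for $l<m_j$, with equality for $l=m_j-1$. Define
\[
U_j=\prod_{(\nu,l)\in\mathcal I_j}\chi_{I_j}H_{\gamma^{j,l}},\qquad
Y_j=\prod_{(\nu,l)\in\mathcal I_j}X_{\gamma^{j,l}},\qquad
Y=\Pi_0(A)Y_0+\Pi_1(A)Y_1 .
\]
We give $Y\subset H^r$ the quotient norm induced by the surjection
\[
\Sigma:Y_0\times Y_1\to Y,\qquad\Sigma(y_0,y_1)=\Pi_0(A)y_0+\Pi_1(A)y_1 .
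\]
By Proposition~\ref{prop:X}, $\Pi_j(A)$ is an automorphism of $X_\gamma^r\subset Y_j$. Hence $X_\gamma^r\subset Y$. Moreover, $(D^\infty)^r$ is dense in $Y$.

\begin{lemma}\label{lem:key}
There are a bounded operator $B_j:\cU_j\to U_j$ with a bounded right inverse $G_j$, and a compact operator $C_j:\cU_j\to Y_j$, such that
\[
\cT f=\Pi_j(A)(B_jf+C_jf)\qquad\text{for }f\in\cU_j .
\]
In particular, $\cT:\cU\to Y$ is bounded.
\end{lemma}

\begin{proof}
Write $\delta=d_j(x)^{\beta_j}$. If $(\nu,l)\in\mathcal I_j$ and $l'<l$, then $l'\le m_j-2$, so $(\nu',l')\in\mathcal I_j$ for every $\nu'$. By \eqref{eq:hermite}, each $e^j_{k,\nu l}$ vanishes to order at least $l$ at every contact instant of the endpoint $j$. Definition~\ref{def:graze} and the Cauchy--Schwarz inequality give, for $x\in I_j$,
\[
\Big|\int_{\cO'_x}e^j_{k,\nu l}(\theta)f(\theta,x)\,d\theta\Big|\le C\delta^{l+1/2}\|f(\cdot,x)\|_{L^2}.
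\]
Thus $B_{j,k}f=\int e_k^jf\,d\theta$ is bounded from $\cU_j$ to $U_j$ for each $k$. The difference
\[
\Pi_j(A)^{-1}\cT-\sum_{k<L}R^kB_{j,k}
\]
is bounded from $\cU_j$ to $(D^L)^r$. Put $B_j=B_{j,0}$. By Proposition~\ref{prop:X}, for large $L$ this difference and the terms with $k\ge1$ are compact as maps into $Y_j$.

To construct $G_j$, let $\Gamma(x)=\int_{\cO'_x}e_0^j(e_0^j)^\top d\theta$. We claim that
\begin{equation}\label{eq:gram}
\xi^\top\Gamma(x)\xi\ge c\sum_{(\nu,l)\in\mathcal I_j}|\xi_{\nu l}|^2\delta^{2l+1}\qquad(x\in I_j,\ \xi\in\R^r).
\end{equation}
Put $w=\xi\cdot e_0^j\in\cW$. By \eqref{eq:hermite}, $\xi_{\nu l}=w^{(l)}(\vartheta_{j\nu})$. By the Remez inequality, the $L^2$ norm of a polynomial of degree less than $m_j$ over a subset of $[-C,C]$ of measure at least $c$ bounds all its coefficients, uniformly in the subset. Apply this, after rescaling by $\delta$, to the Taylor polynomial of $w$ at $\vartheta_{j\nu}$. For $x$ near $j$ we get
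\[
\int_{\cO'_x\cap J_{j\nu}(x)}|w|^2\ge c\sum_{l<m_j}|w^{(l)}(\vartheta_{j\nu})|^2\delta^{2l+1}-C|\xi|^2\delta^{2m_j+1}.
\]
Sum over $\nu$. Since $|\xi|^2\delta^{2m_j+1}\le\delta^2\sum|\xi_{\nu l}|^2\delta^{2l+1}$, the error is absorbed for small $\delta$. For the remaining $x\in I_j$, compactness shows that $\cO'_x$ contains one of finitely many fixed intervals. No nonzero element of $\cW$ vanishes on an interval, so \eqref{eq:gram} holds there too.

For $v\in U_j$ and $x\in I_j$, set
\[
(G_jv)(\theta,x)=\chi_{\cO'}(\theta,x)\,e_0^j(\theta)\cdot\Gamma(x)^{-1}v(x).
\]
Then $B_jG_jv=v$, and by \eqref{eq:gram}
\[
\|(G_jv)(\cdot,x)\|_{L^2}^2=v^\top\Gamma^{-1}v\le C\sum_{(\nu,l)\in\mathcal I_j}|v_{\nu l}(x)|^2\delta^{-2l-1}.
\]
Integration against $\rho\,dx$ shows that $G_j$ is bounded.
\end{proof}

\subsection{Necessity of the Weighted Condition}

\begin{proposition}\label{prop:nec}
$\cN\subset X_\gamma$.
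\end{proposition}

\begin{proof}
Let $f$ control $u_0$. Write $f=f'+f''$, where $f'\in\cU$ and $f''$ vanishes outside $(0,\theta_3]\times J$. By \eqref{eq:system},
\[
\cT f''=-E(\Theta,A)u_0-\cT f'\in H^r .
\]
By (E2) and Fubini's theorem, each component of $\cT f''$ has the form considered in Lemma~\ref{lem:local}. Hence $\cT f''\in X_\gamma^r\subset Y$, and so $E(\Theta,A)u_0\in Y$. Applying $\Pi_0(A)^{-1}$ gives
\[
E^0(\Theta,A)u_0\in Y_0+(\Pi_0^{-1}\Pi_1)(A)Y_1\subset Y_0+X_{(\gamma_0,0)}^r .
\]
Here we used $Y_1\subset X^r_{(\gamma_0,0)}$ and Proposition~\ref{prop:X}(b).

Choose $\nu$ with $m_{0\nu}=m_0$, and let $F(\lambda)$ be the component $(\nu,m_0-1)$ of $E^0(\Theta,\lambda)$. Then $F(A)u_0\in X_{(\gamma_0,0)}$. The corresponding component of $e^0_0$ is a nonzero element of $\cW$. By \eqref{eq:hermite}, it has $r-1$ zeros at the contact instants, counted with multiplicity. It therefore does not vanish at $\Theta$, which means that $F_0\neq0$.

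Thus $1/F$ is a symbol, after a change at finitely many eigenvalues. Since eigenfunctions lie in $D^\infty$, we conclude that $u_0\in X_{(\gamma_0,0)}$. In the same way $u_0\in X_{(0,\gamma_1)}$. If $\chi$ is a cutoff equal to $1$ near $0$ and to $0$ near $1$, then both $\chi u_0$ and $(1-\chi)u_0$ belong to $X_\gamma$.
\end{proof}

\subsection{Controllability up to Finite Codimension}

\begin{lemma}\label{lem:param}
There is a bounded operator $G:Y_0\times Y_1\to\cU$ such that $\cT G-\Sigma$ is compact as a map into $Y$.
\end{lemma}

\begin{proof}
By symmetry it suffices to define $G$ on $Y_0$. Up to a term of finite rank, each $y\in Y_0$ splits continuously as $y'+y''$, with $y'\in U_0$ and $y''\in(\chi_{I_1}H_\gamma)^r$. Let $F=\Pi_1^{-1}\Pi_0$. The constant matrix $F_0$ preserves $(\chi_{I_1}H_\gamma)^r\subset U_1$, so we may put
\[
Gy=G_0y'+G_1F_0y'' .
\]
By Lemma~\ref{lem:key}, $\cT Gy=\Pi_0(A)y'+\Pi_1(A)F_0y''$ up to a compact operator. Finally,
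\[
\Pi_0(A)y''-\Pi_1(A)F_0y''=\Pi_1(A)\big(F(A)-F_0\big)y''
\]
is compact as a map into $X^r_\gamma\subset Y$, by Proposition~\ref{prop:X}(b).
\end{proof}

In case (K1) we must also solve the second equation of \eqref{eq:system}. Let $Z=e^{-\theta_2A}H$, with norm $\|e^{\theta_2A}\cdot\|$. The inclusion $e^{-\theta_3A}H\subset Z$ is compact. Since $|P(\theta,\lambda_n)|\le Ce^{-\lambda_n\theta}$, the operator $\cT_P:\cU\to Z$ is compact.

\begin{lemma}\label{lem:fast}
In case {\rm(K1)} there is a bounded operator $G_P:Z\to L^2((\theta_1,\theta_3)\times\omega_0)$ such that $\cT_PG_P-\mathrm{Id}$ is compact on $Z$ and $\cT G_P:Z\to Y$ is bounded.
\end{lemma}

\begin{proof}
Let $z\in Z$. Theorem~\ref{thm:known} gives $v$, supported in $(\theta_1,\theta_2)\times\omega_0$, with $\int e^{-\sigma A}v(\sigma)\,d\sigma=z$. Let $f=G_Pz$ solve the Volterra equation
\[
f(\sigma)+\int_{\theta_1}^\sigma \mathsf k_P(\theta,\sigma)f(\theta)\,d\theta=v(\sigma),\qquad\theta_1<\sigma<\theta_3 .
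\]
The kernel is scalar, so $f$ vanishes for $x\notin\omega_0$. By \eqref{eq:fast}, up to a finite-rank term due to the exceptional eigenvalues,
\[
\cT_Pf=z+\int_{\theta_3}^\Theta e^{-\sigma A}\int_{\theta_1}^{\theta_3}\mathsf k_P(\theta,\sigma)f(\theta)\,d\theta\,d\sigma .
\]
The last term is bounded in $e^{-\theta_3A}H$ by $C\|z\|_Z$, which proves the first assertion. For the second, note that $f\in L^2(\theta_1,\theta_3;H_\gamma)$. By (E1) and Proposition~\ref{prop:X}, $\cT f\in X_\gamma^r\subset Y$, with a corresponding bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
In case (K2), let $\cL=\cT:\cU\to Y$. In case (K1), let
\[
\cL:\cU\times Z\to Y\times Z,\qquad\cL(f,z)=\big(\cT(f+G_Pz),\ \cT_P(f+G_Pz)\big).
\]
In the first case $\cL G$ is a compact perturbation of the surjection $\Sigma$. In the second, $(y,z)\mapsto\cL(Gy,z)$ is a compact perturbation of the surjection $(y,z)\mapsto(\Sigma y+\cT G_Pz,z)$. In both cases it follows that the range of $\cL$ is closed and has finite codimension.

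The right side of \eqref{eq:system} depends continuously on $u_0\in X_\gamma$, with values in the target space of $\cL$. The data for which it lies in the range of $\cL$ are controllable, and they form a closed subspace of finite codimension in $X_\gamma$. By Proposition~\ref{prop:nec}, $\cN$ lies between this subspace and $X_\gamma$. Hence $\cN$ is also closed and of finite codimension. It is complete for both norms in the statement, so these norms are equivalent.
\end{proof}

\subsection{Unique Continuation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
For (ii) it suffices to show that the range of $\cL$ is dense. Let $(\Psi,z^*)\in Y^*\times Z^*$ annihilate it. In case (K2), all terms containing $z^*$ are to be omitted.

For large $L$, the space $(D^L)^r$ is continuously and densely embedded in $Y$. We may therefore regard $\Psi$ as an element of $(D^{-L})^r$. The functional $z^*$ is a sequence with $(e^{-\theta_2\lambda_n}z_n^*)_n\in\ell^2$. Put
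\[
\varphi_n(\theta)=E(\theta,\lambda_n)\cdot\Psi_n+P(\theta,\lambda_n)z_n^*\in\cE(\lambda_n).
\]
By (E3), it is enough to prove that every $\varphi_n$ vanishes.

\emph{Step 1: reduction to a subinterval.} Let $\theta_*=0$ in case (K2) and $\theta_*=\theta_2$ in case (K1). Let $\cE_*(\lambda)$ be the space of functions on $[\theta_*,\Theta]$ such that
\begin{equation}\label{eq:restart}
\varphi'+\lambda\varphi+\int_{\theta_*}^\theta N(\theta,\sigma)\varphi(\sigma)\,d\sigma\in\cV .
\end{equation}
Restriction is a bijection from $\cE(\lambda)$ onto $\cE_*(\lambda)$. Indeed, in case (K1) both spaces are described by \eqref{eq:back} and are parametrized by $(\varphi(\Theta),\tilde g)\in\R\times\cV$.

If a family in $\cE_*(\lambda)$ is polynomial in $\lambda$, then so is its extension. This is because the Lagrange interpolation identity in $\lambda$ extends to all $\theta$ by Lemma~\ref{lem:analytic}. Since the system is not resonant, every such family is zero.

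\emph{Step 2: the adjoint state is supported at the endpoints.} Consider $\varphi_n(\theta_*)$ and the source of $\varphi_n$ in \eqref{eq:restart}. Their size is at most
\[
C(1+\lambda_n)^C|\Psi_n|+Ce^{-\theta_2\lambda_n}|z^*_n| .
\]
This follows from (E2) and \eqref{eq:fast}, because outside the exceptional eigenvalues the source of $P$ is $\int_{\theta_2}^\Theta N(\cdot,\sigma)P(\sigma)\,d\sigma$. After increasing $L$, the $\varphi_n$ are therefore the coefficients of a function $\varphi\in C^1([\theta_*,\Theta];D^{-L})$. It is analytic on $(\theta_*,\Theta]$ by Lemma~\ref{lem:analytic}, and it satisfies
\begin{equation}\label{eq:vector}
\varphi'+A\varphi+\int_{\theta_*}^\theta N(\theta,\sigma)\varphi(\sigma)\,d\sigma=\sum_kg_k(\theta)z_k ,
\end{equation}
where $(g_k)$ is a basis of $\cV$ and $z_k\in D^{-L}$.

Testing the annihilation property with $f\in C_c^\infty(\cO')$ shows that $\varphi=0$ on $\cO'$. Every $x\in(0,1)$ has a neighbourhood $I$ such that $\cO'$ contains the product of a time interval and $I$. For $\chi\in C_c^\infty(I)$, the analytic function $\langle\varphi(\theta),\chi\rangle$ thus vanishes identically. By a partition of unity, $\varphi$ takes its values in
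\[
\mathcal B=\{w\in D^{-L}:\langle w,\chi\rangle=0\text{ for all }\chi\in C_c^\infty(0,1)\}.
\]

\emph{Step 3: such a state gives a resonance.} If $w\in\mathcal B$, then $v=R^Lw\in H$ solves the ordinary differential equation $(1+A)^Lv=0$ in $(0,1)$. Hence $\dim\mathcal B\le2L$.

Let $\mathcal M=\sum_{k\ge0}A^k\mathcal B$. This is a finitely generated module over $\R[\lambda]$, with $\lambda$ acting as $A$, and all its elements annihilate $C_c^\infty(0,1)$. It is torsion-free. Indeed, an element killed by a nonzero polynomial in $A$ is a finite sum of eigenfunctions, so it lies in $H$ and must be zero. Since $\R[\lambda]$ is a principal ideal domain, $\mathcal M$ has a finite basis $(w_i)$.

Write $\varphi(\theta)=\sum_i\Phi_i(\theta,A)w_i$. The $\Phi_i$ are polynomials of bounded degree in the second variable, with $C^1$ coefficients. The left side of \eqref{eq:vector} takes values in $\mathcal M$, and the $g_k$ are linearly independent on $[\theta_*,\Theta]$, so $z_k\in\mathcal M$. Taking coordinates in \eqref{eq:vector}, we get $\Phi_i(\cdot,\lambda)\in\cE_*(\lambda)$ for all $\lambda$. By Step~1, all $\Phi_i$ vanish, and then so do all $\varphi_n$. This proves (ii).

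Part (iii) follows from (i), (ii) and Proposition~\ref{prop:X}(c).
\end{proof}

\subsection{Examples}

The next lemma is proved in Section~\ref{sec:appendix}.

\begin{lemma}\label{lem:NR}
The systems in Corollary~\ref{cor:examples} are not resonant.
\end{lemma}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
The systems are analytic, and the values of $M(t,s)$ for $s>t$ can be chosen freely. By Lemma~\ref{lem:NR}, it remains to verify Assumption~\ref{ass:K}.

In case (a), (K2) holds with $\kappa=0$, and $W$ is spanned by a function without zeros.

In case (c), (K1) holds. The space $V$ is the kernel of a constant-coefficient differential operator of order $r$ with real characteristic roots. Factoring this operator and applying Rolle's theorem gives the Chebyshev condition. This also covers (b) for an exponential kernel.

In the rest of case (b), (K2) holds with $\kappa=1$, and $W$ is spanned by $\m(T-\cdot)$ and $\m'(T-\cdot)$. By Bernstein's theorem, $\m(t)=\int e^{-\zeta t}d\varpi(\zeta)$ for a positive measure $\varpi$ on $[0,\infty)$, which here is not a point mass. Hence $\m>0$, and $\m\m''>(\m')^2$ by the Cauchy--Schwarz inequality. Thus $(\m'/\m)'>0$. A nonzero function $c_1\m+c_2\m'=\m\,(c_1+c_2\m'/\m)$ therefore has at most one zero, counted with multiplicity.
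\end{proof}

\begin{remark}\label{rem:res}
For time-dependent $b$ the codimension can be positive. Take $M=\widetilde M=1$, $T<\pi/2$ and $b(t)=1/\cos t$. This system is analytic and satisfies Assumption~\ref{ass:K} with $r=1$. The function $\varphi(t)=\cos t$ solves \eqref{eq:adj} for every $\lambda$, with $q=\lambda+\sin T$. By \eqref{eq:dual}, each $u_0\in\cN$ satisfies $u_0=-\int_0^Tf\cos t\,dt$, so $\cN\subset H_\gamma$. For the divergence form with $K_0\ge1$ and $\beta_0=1$, a cutoff equal to $1$ near $0$ and to $0$ near $1$ belongs to $D^\infty\setminus H_\gamma$. This smooth datum is not controllable.
\end{remark}

\section{Appendix}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:R}]
Let $\psi_j$ be a positive solution of $(p\psi')'=\rho\psi$ that satisfies the boundary condition at $j$. With a suitable normalization, Green's formula reads
\begin{equation}\label{eq:green}
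Rg(x)=\psi_1(x)\int_0^x\psi_0g\rho\,dy+\psi_0(x)\int_x^1\psi_1g\rho\,dy .
\end{equation}
Let $\chi_j$ be a cutoff equal to $1$ near $j$ and to $0$ near the other endpoint. Then $\chi_j\psi_j\in D^1$ and $(1+A)(\chi_j\psi_j)\in C_c^\infty(0,1)$. Hence $\mathcal F=\operatorname{span}\{\chi_0\psi_0,\chi_1\psi_1\}\subset D^\infty$.

We work on $I_0$; the other endpoint is symmetric. The function $\psi_0$ is obtained by successive approximations with the operator $\psi\mapsto\int_0^xp^{-1}\int_0^y\rho\psi$, which gains a factor $x^{2-K_0}$ at each step. The first term is $\int_0^x1/p$ for the Dirichlet condition and $1$ otherwise. Reduction of order then bounds $\psi_1$.

Write $\tilde u=(x\rho)^{1/2}u$, so that $\|u\|$ is the norm of $\tilde u$ in $L^2(dx/x)$. We obtain on $I_0$
\begin{equation}\label{eq:psi}
cx^\mu\le\tilde\psi_0\le Cx^{\mu},\qquad\tilde\psi_1\le Cx^{\mu'}|\log x|,\qquad\mu+\mu'=2-K_0 .
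\end{equation}
Here $\mu=(3-K_0)/2$ for the non-divergence form and $\mu=\max(\frac32-K_0,\frac12)$ for the divergence form. In particular $\mu>0$.

Let $\|g\|_{H_\gamma}\le1$. By \eqref{eq:psi} and the Cauchy--Schwarz inequality,
\[
\Big|\int_0^x\psi_0g\rho\Big|\le Cx^{\mu+\gamma_0},\qquad
\Big|\int_x^1\psi_1g\rho-c_0(g)\Big|\le Cx^{\mu'+\gamma_0}|\log x|^2 .
\]
Here $c_0(g)=\int_0^1\psi_1g\rho$ if $\mu'+\gamma_0>0$, and $c_0(g)=0$ otherwise. In both cases $c_0$ is a bounded functional on $H_\gamma$. By \eqref{eq:green},
\[
(x\rho)^{1/2}\,|Rg-c_0(g)\psi_0|\le Cx^{\gamma_0+2-K_0}|\log x|^3\qquad\text{on }I_0 .
\]
After division by $x^{\gamma_0+\eta_0}$, the right side belongs to $L^2(I_0;dx/x)$. We take $Q_\gamma g=c_0(g)\chi_0\psi_0+c_1(g)\chi_1\psi_1$, where $c_1$ is the corresponding functional at the endpoint $1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:X}(c)]
Lemma~\ref{lem:R} gives $RX_\gamma\subset X_{\gamma+\eta}$. For the inclusion, it therefore suffices to prove the following claim and its analogue at the endpoint $1$. If $0<\alpha\le1$, $0<\eta_0<2-K_0$ and $0\le\zeta<\alpha\eta_0$, then every $u\in D^\alpha$ belongs to $x^\zeta H+\R\psi_0$ on $I_0$. By increasing $\zeta$ slightly we may assume $\zeta\ne\mu$.

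Let $u^k$ be the spectral projection of $u$ onto $2^k\le1+\lambda<2^{k+1}$, and put $x_k=\frac12\,2^{-k/\eta_0}$. All norms in this paragraph are taken over $I_0$. By Lemma~\ref{lem:R} with $\gamma=0$, we can write $u^k=c_k\psi_0+v_k$ with
\[
\|u^k\|+x_k^{\eta_0}\|x^{-\eta_0}v_k\|\le Cx_k^{\alpha\eta_0}.
\]
Restricting to $(0,x_k)$ and using \eqref{eq:psi}, we get $|c_k|x_k^\mu\le Cx_k^{\alpha\eta_0}$. Now split $I_0$ at $x_k$. We use the bound for $v_k$ on the left part and the bound for $u^k$ on the right part. This gives
\[
\|x^{-\zeta}u^k\|\le Cx_k^{\alpha\eta_0-\zeta}\ \text{ if }\zeta<\mu,\qquad
\|x^{-\zeta}v_k\|\le Cx_k^{\alpha\eta_0-\zeta}\ \text{ if }\zeta>\mu .
\]
These bounds are summable in $k$. In the second case $\sum|c_k|<\infty$ as well, because $\alpha\eta_0>\mu$. The claim follows.

Conversely, suppose that $\alpha(2-K_0)<\gamma_0$; the other endpoint is symmetric. For any infinite set $S$ of large integers, the series $\sum_{k\in S}2^{-k\gamma_0}w_{2^{-k}}$ converges in $D^\alpha$, by \eqref{eq:bump}. Its terms have disjoint supports and their norms in $H_\gamma$ are bounded below, so its sum is not in $H_\gamma$. Infinitely many disjoint sets $S$ give elements of $D^\alpha$ that are linearly independent modulo $H_\gamma$. By part (a), they cannot all belong to $X_\gamma$.
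\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:NR}]
Let $\Phi=\sum_{k\le d}c_k\lambda^k$ be a polynomial family in $\cE(\lambda)$ with $c_d\ne0$. The coefficient of $\lambda^{d+1}$ in \eqref{eq:adj} gives $bc_d\in V$. This is impossible in case (a).

In cases (b) and (c), we reverse time and absorb the constant $b$ into $\lambda$. With $c_{-1}=c_{d+1}=0$, we get
\begin{equation}\label{eq:chain}
c_{k-1}+c_k'+\m*c_k\in\{q(T-\cdot):q\in V\},\qquad0\le k\le d+1 .
\end{equation}
By downward induction on $k$, all $c_k$ are analytic.

\emph{Case (c).} Write the Laplace transform of $\m$ as $\widehat\m=Q_1/Q_2$, with coprime polynomials $Q_1,Q_2$. The space on the right of \eqref{eq:chain} is the kernel of $Q_2(\partial)$, and $Q_2(\partial)(\m*c)=Q_1(\partial)c$. Put $Q_3(\xi)=\xi Q_2(\xi)+Q_1(\xi)$. Then
\[
Q_2(\partial)c_{k-1}+Q_3(\partial)c_k=0,\qquad0\le k\le d+1 .
\]
By downward induction, each $c_k$ is killed by a power of $Q_2(\partial)$. The nonzero $c_k$ of least index is also killed by $Q_3(\partial)$. Since $Q_2$ and $Q_3$ are coprime, this is a contradiction.

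\emph{Case (b).} All derivatives of $\m$ are bounded on $[0,\infty)$. By \eqref{eq:chain}, the $c_k$ extend analytically to $[0,\infty)$, and they and their derivatives grow at most polynomially. For some polynomials $Q_1,Q_2$ we thus have on $[0,\infty)$
\[
\Phi'+\lambda\Phi+\m*\Phi=Q_2(\lambda)\m,\qquad\Phi(0,\lambda)=Q_1(\lambda).
\]
Put $y(\xi)=\xi+\widehat\m(\xi)$. Taking Laplace transforms gives, for $\xi>0$ and all real $\lambda$,
\[
(y(\xi)+\lambda)\widehat\Phi(\xi,\lambda)=Q_1(\lambda)+Q_2(\lambda)\widehat\m(\xi).
\]
Choosing $\lambda=-y(\xi)$, we obtain $Q_1(-y)+Q_2(-y)\widehat\m=0$. If $Q_2=0$, then $Q_1=0$ and $\Phi=0$, which is excluded. Hence
\begin{equation}\label{eq:inverse}
\mathcal R(y(\xi))=\xi,\qquad\text{where }\mathcal R(y)=y+\frac{Q_1(-y)}{Q_2(-y)}\text{ is rational}.
\end{equation}

Let $\varpi$ be the Bernstein measure of $\m$, and put $\xi_0=-\min\operatorname{supp}\varpi$. The function $\widehat\m(\xi)=\int(\xi+\zeta)^{-1}d\varpi(\zeta)$ is analytic on $(\xi_0,\infty)$, so \eqref{eq:inverse} holds on this interval. Therefore $y'$ has no zero there. Since $y'=1+\widehat\m'<1$ and $y'\to1$ at infinity, we have $0<y'<1$.

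It follows that $y$ has a finite limit $y_0$ at $\xi_0$. By \eqref{eq:inverse}, $\mathcal R$ is regular at $y_0$, with $\mathcal R(y_0)=\xi_0$ and $\mathcal R'(y_0)\ge1$. The local inverse of $\mathcal R$ then extends $y$, and hence $\widehat\m$, holomorphically to a disc around $\xi_0$, with real values on the real axis. By the Stieltjes inversion formula, $\varpi$ has no mass near $-\xi_0$. This contradicts the definition of $\xi_0$.
\end{proof}

\end{document}
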